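# The Implicit Bias of SGD Without Replacement near a Manifold of Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how stochastic gradient descent (SGD) without replacement moves along a manifold of minimizers over many epochs. Backward error analysis of one short epoch predicts a penalty on the trace of the gradient covariance, while the theory of independent sampling predicts a slow diffusion. Consider $n$ minibatches per epoch, a stable step size $\eta$ and gradient noise of size $\delta$, and put $\varepsilon=\eta\delta\sqrt n$. We prove that random reshuffling follows an explicit ordinary differential equation for order $\varepsilon^{-2}$ epochs, with error $\varepsilon^{1-\gamma}$ for every $\gamma>0$, uniformly in $n\eta$. As $n\eta\to0$, this equation is the gradient flow of the trace penalty. As $n\eta\to\infty$, it is the slow diffusion with its Stratonovich noise removed. In between, it can select minimizers that neither theory predicts, and it need not decrease any modified loss. For bounded $n\eta$ we also find the limit when the data are shuffled only once. That limit stays random however large $n$ is.

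## 1 Introduction

Let $L:\mathbb R^D\to\mathbb R$ be a training loss. In one epoch, the data are shuffled and cut into $n$ minibatches with losses $f_1,\dots,f_n$, so that $L=\frac1n\sum_t f_t$. The algorithm then performs

$$x_t=x_{t-1}-\eta\nabla f_t(x_{t-1}),\qquad t=1,\dots,n. \tag{1.1}$$

*Random reshuffling* draws a new list $(f_1,\dots,f_n)$ in every epoch. *Shuffle-once* reuses the first list. We write $X_k$ for the iterate after $k$ epochs.

In a model with redundant parameters, the minimizers of $L$ often form a manifold $\Gamma$. Gradient descent stops when it reaches $\Gamma$. SGD keeps moving if the minibatch gradients do not vanish there, and this slow motion decides which minimizer is returned.

For independent minibatches, Li, Wang and Arora (2022) showed that the motion over order $\eta^{-2}$ steps converges to a diffusion on $\Gamma$. For random reshuffling, Smith, Dherin, Barrett and De (2021) showed that the mean iterate after one epoch with $n\eta\ll1$ follows the modified loss

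$$L+\frac{\eta}{4n}\sum_{t=1}^n|\nabla f_t|^2. \tag{1.2}$$

Neither result determines the long-time behavior of (1.1). The first uses independence, whereas the gradient errors within an epoch sum to zero. The second concerns an expectation over one epoch, and it requires that epoch to be shorter than the relaxation time of gradient descent.

We solve this problem for random reshuffling in the regime where the slow motion takes many epochs, with no restriction on $n\eta$. The limit is deterministic. Its drift combines a penalty on gradient noise with a penalty on curvature, and an explicit spectral function sets their weights. We also derive the limit for shuffle-once when $n\eta$ is bounded. Examples show that the three sampling rules have different implicit biases.

Section 2 states the results, Section 3 outlines the argument, and Section 4 discusses its scope. Sections 5–7 and Appendix A contain the proofs.

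### 1.1 Related Works

Blanc et al. (2020) and Damian, Ma and Lee (2021) identified the regularizer induced by fresh label noise. Li, Wang and Arora (2022) treated general independent noise using the method of Katzenberger (1991). We borrow their device of following the limit point of the noiseless dynamics. That theory has been extended to Local SGD (Gu et al., 2023), where a spectral weight of a similar kind appears, and to Adam (Zhang et al., 2026).

The closest work is Beneventano (2023). It goes beyond $n\eta\ll1$ and derives a local regularizer for the expected trajectory. It already gives the qualitative picture that sampling without replacement resembles independent sampling in steep directions and penalizes the noise covariance in flat ones. Our theorem controls the random trajectory itself, for long enough that it travels a distance of order one. To our knowledge, no such limit theorem was known without replacement.

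Optimization rates for reshuffling are studied by Gürbüzbalaban, Ozdaglar and Parrilo (2021), among others. Such rates do not distinguish between points of $\Gamma$. That a fixed order creates Lie bracket terms is classical in oscillatory control (Sussmann and Liu, 1991), and Dherin (2023) derives such terms for gradient methods.

| Paper | Sampling | Horizon | Description |
|---|---|---|---|
| Li, Wang and Arora (2022) | independent | slow time scale | diffusion, in law |
| Smith et al. (2021) | reshuffling, $n\eta\ll1$ | one epoch | mean iterate |
| Beneventano (2023) | without replacement | local in time | mean iterate |
| Theorem 2.3 | reshuffling, any $n\eta$ | slow time scale | ODE, pathwise |
| Theorem 2.4 | shuffle-once, $n\eta=O(1)$ | slow time scale | random ODE, pathwise |

## 2 Main Results

We write $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

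**Assumption 2.1 (Manifold of Minimizers).** The loss $L$ is smooth, and $\Gamma$ is a smooth embedded submanifold on which $\nabla L=0$. For $y\in\Gamma$, the Hessian $H(y)=\nabla^2L(y)$ is positive semidefinite with kernel $T_y\Gamma$. We fix a compact set $K\subset\Gamma$ and a number $\eta_0>0$ with $\eta_0|H|<2$ on $K$, and take $0<\eta\le\eta_0$.

**Assumption 2.2 (Shuffled Epoch).** The list $(f_1,\dots,f_n)$, $n\ge2$, is exchangeable and has average $L$. On a bounded neighborhood $U_0$ of $K$, the errors $\xi_t=\nabla f_t-\nabla L$ are smooth. For some $\delta\in(0,1]$ they satisfy

$$\big\|\,|\xi_t|_{C^j(U_0)}\big\|_p\le C_{j,p}\,\delta\quad\text{for all }j,p,\qquad |\xi_t|_{C^1(U_0)}\le C_0\quad\text{almost surely}.$$

For minibatches of size $B$ cut from a shuffled data set whose losses have uniformly bounded derivatives, this holds with $\delta=B^{-1/2}$ (see the proof of Lemma 5.2).

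Throughout, constants, including those hidden in $\lesssim$, may depend on $L,K,U_0,\eta_0,C_0$ and the $C_{j,p}$. They never depend on $n$, $\eta$ or $\delta$. Put

$$\kappa=n\eta,\qquad \varepsilon=\eta\delta\sqrt n,\qquad \Sigma(x)=\delta^{-2}\,\mathbb E\,\xi_1(x)\xi_1(x)^\top .$$

Thus $\varepsilon$ can be small because of a small step size or because of large minibatches.

Let $G(x)=x-\eta\nabla L(x)$. Near $K$, the limit $\Phi(x)=\lim_jG^j(x)$ of gradient descent exists and lies in $\Gamma$ (Lemma 5.1). At $y\in\Gamma$, let $P$ be the orthogonal projection onto $T_y\Gamma$, and let $A=I-\eta H$. Define

$$\psi(\lambda)=\frac1{n(n-1)}\sum_{j=1}^{n-1}(n-j)(1-\eta\lambda)^{j-1},\qquad \Psi=\psi(H). \tag{2.1}$$

Note that $\psi(0)=1/2$. In an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_i$, set

$$\Theta_{ij}=\Sigma_{ij}\,\frac{1-(1-\eta\lambda_i)\psi(\lambda_i)-(1-\eta\lambda_j)\psi(\lambda_j)}{\lambda_i+\lambda_j-\eta\lambda_i\lambda_j},$$

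with $\Theta_{ij}=0$ if $\lambda_i=\lambda_j=0$. The *reshuffling drift* is the tangent vector field

$$b=-\tfrac12P\big(\nabla\Sigma[\Psi]+\nabla^3L[\Theta]\big). \tag{2.2}$$

Here the two vectors in parentheses have coordinates $\operatorname{tr}(\Psi\,\partial_i\Sigma)$ and $\operatorname{tr}(\Theta\,\partial_i\nabla^2L)$.

**Theorem 2.3 (Random Reshuffling).** There are $r,c>0$ with the following property. Fix $T,q>0$ and $\gamma\in(0,1)$, and let $\varepsilon$ be sufficiently small. Suppose that $\operatorname{dist}(X_0,K)\le r$ and $\Phi(X_0)\in K$, and let

$$y'(s)=b(y(s)),\qquad y(0)=\Phi(X_0).$$

Under random reshuffling, with probability at least $1-\varepsilon^q$,

$$|\Phi(X_k)-y(k\varepsilon^2)|\le\varepsilon^{1-\gamma},\qquad \operatorname{dist}(X_k,\Gamma)\le e^{-c\kappa k}\operatorname{dist}(X_0,\Gamma)+\varepsilon^{1-\gamma} \tag{2.3}$$

for all $k\le T/\varepsilon^2$ such that $y([0,k\varepsilon^2])\subset K$.

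The proof is in Section 5.

For shuffle-once, the drift depends on the order drawn. At $y\in\Gamma$ near $K$, let $\ell^*_0,\dots,\ell^*_n$ be the unique solution of

$$\ell^*_t=A\ell^*_{t-1}-\eta\xi_t(y),\qquad \ell_n^*=\ell_0^*,\qquad P\ell_0^*=0.$$

It exists because $\sum_t\xi_t=0$ and $A$ contracts the normal space. Define

$$b^{\rm so}(y)=-\frac{\eta}{\varepsilon^2}\,P\sum_{t=1}^n\Big(D\xi_t(y)\,\ell^*_{t-1}+\tfrac12\nabla^3L(y)[\ell^*_{t-1},\ell^*_{t-1}]\Big). \tag{2.4}$$

**Theorem 2.4 (Shuffle-Once).** Fix $\kappa_0$ and suppose $\kappa\le\kappa_0$. Under shuffle-once, the conclusion of Theorem 2.3 holds with $b^{\rm so}$ in place of $b$, with probability at least $1-(\log\frac1\varepsilon)^{-q}$.

The proof is in Section 6.

To compare (2.2) with independent sampling, define $\mathcal LF=\frac12D^2(F\circ\Phi)[\Sigma]$ for smooth $F$ on $\Gamma$. With gradient flow in place of gradient descent, this is the generator of the diffusion of Li, Wang and Arora (2022). Regard the random tangent field $V=-\delta^{-1}P\xi_1$ as a differential operator. The Stratonovich form of the generator,

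$$\mathcal L=b_\infty\cdot\nabla+\tfrac12\mathbb E\,V^2,$$

defines a vector field $b_\infty$.

**Corollary 2.5 (Three Special Cases).** The following hold on $K$.

1. *Short epochs:* $|b+\frac14P\nabla\operatorname{tr}\Sigma|\lesssim\kappa$.
2. *Long epochs:* $|b-b_\infty|\lesssim1/\kappa$.
3. *Label noise:* if $\Sigma=\sigma^2H$ on $\Gamma$, then $b=-\sigma^2\nabla_\Gamma\operatorname{tr}\varphi(H)$, where $\varphi(0)=0$ and
$$\varphi'(\lambda)=\frac{1+\eta\lambda\psi(\lambda)}{2(2-\eta\lambda)}.$$

Part 1 shows that (1.2) does govern the long-time motion when $n\eta\to0$. Part 2 shows that long epochs keep the Stratonovich drift of independent sampling and remove its noise.

Part 3 applies to least squares when each input appears twice, with fixed labels differing by $2\sigma$, and the model fits their midpoints (take $B=1$). As $\eta\to0$, the regularizer tends to $\frac14\operatorname{tr}H$ for every epoch length. As $n\to\infty$, it tends to $-\frac1{2\eta}\operatorname{tr}\log(I-\frac\eta2H)$, which Damian, Ma and Lee (2021) obtained for fresh label noise.

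**Corollary 2.6 (Selection of a Minimizer).** Suppose that, for fixed $r_*,C_*,c_*>0$, every solution of $y'=b(y)$ starting within $r_*$ of $y_*$ stays in $K$ and satisfies $|y(s)-y_*|\le C_*e^{-c_*s}|y(0)-y_*|$. In Theorem 2.3, let $|\Phi(X_0)-y_*|\le r_*$. Then, with probability at least $1-\varepsilon^q$,

$$|X_k-y_*|\le C\varepsilon^{1-\gamma}\qquad\text{for all } k \text{ with } C\varepsilon^{-2}\log\tfrac1\varepsilon\le k\le\varepsilon^{-q}.$$

Both corollaries are proved in Section 7. The next proposition is proved in Appendix A.

**Proposition 2.7 (Separations).** Fix $\kappa>0$, and take $\delta=1$ and $\eta=\kappa/n$. In each example below, $\Gamma$ is a line or half-line with coordinate $u$.

1. There is a problem with sharpness $|H|=u>0$ for which, as $n\to\infty$, the drift $b$ converges to a field with a globally attracting zero at $u=w_*/\kappa$, where $w_*\approx2.56$. The penalty (1.2) drives $u$ to infinity, and the drift of independent sampling drives it to zero.
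2. There is a problem whose losses are all periodic in $u$, but with $b\ge c>0$ for all large $n$. Hence no periodic function, and in particular no modified loss built from the $f_t$ and their derivatives, strictly decreases along the flow.
3. If $\kappa$ is small enough, there is a least-squares problem with $b=0$ for which $b^{\rm so}$ is a random constant. For all $n\ge3$, each of the events $\{b^{\rm so}\ge c\}$ and $\{b^{\rm so}\le-c\}$ has probability at least $c>0$.

## 3 Proof Overview

### 3.1 Expansion of One Epoch

The usual backward error analysis expands an epoch in powers of $n\eta$, so it does not apply to long epochs. We expand in the total noise $\varepsilon$ instead. Since $\Phi\circ G=\Phi$, one step changes $\Phi$ by approximately

$$\eta W_t(x_{t-1})+\tfrac{\eta^2}2D^2\Phi[\xi_t,\xi_t],\qquad\text{where}\quad W_t(x)=-D\Phi(G(x))\,\xi_t(x). \tag{3.1}$$

The fields $W_t$ sum to zero. This cancels the term of order $\varepsilon$, which is the source of diffusion under independent sampling.

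At order $\varepsilon^2$, the field $W_t$ responds to the displacement $-\eta A^{t-1-s}\xi_s$ left by each earlier minibatch. Two distinct minibatches have correlation $-1/(n-1)$. Summing over all pairs $s<t$ gives $\Psi$.

### 3.2 Uniformity in the Epoch Length

Adding the Taylor remainders in absolute value would lose a factor $\sqrt n$. However, each of the large remainders is a predictable linear functional of the next $\xi_t$. Such sums obey the same square-root bound as martingales (Lemma 5.2). The error per epoch is therefore of order $\varepsilon^3$ for every $n$, and it can be summed over $\varepsilon^{-2}$ epochs.

## 4 Discussion

**On the Number of Epochs.** The slow motion takes order $\varepsilon^{-2}$ epochs, so $\varepsilon\ll1$ says that it takes many passes over the data. We do not treat $\varepsilon\gtrsim1$, where a single epoch can already move the iterate a distance of order one.

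**On the Assumptions.** The results are local to a smooth part of the set of minimizers, and we do not track the dependence on dimension. If every minibatch gradient vanishes on $\Gamma$, then $b=b^{\rm so}=0$.

**On Shuffle-Once.** Here the starting point of an epoch depends on the order used in that epoch. We therefore need estimates that are uniform over starting points, and we obtain them only for bounded $\kappa$. Unbounded $\kappa$ remains open for shuffle-once.

## 5 Expansion in the Noise: Proof of Theorem 2.3

We write $Z=O_*(a)$ if $\|Z\|_p\le C_pa$ for every $p\ge2$. Put $\bar\kappa=\min(\kappa,1)$. We may assume $\varepsilon\le1$, and then $\varepsilon\le\bar\kappa$. We use three standard facts.

- *Burkholder's inequality.* For martingale differences $d_t$ and $p\ge2$, we have $\|\max_j|\sum_{t\le j}d_t|\|_p\le C_p(\sum_t\|d_t\|_p^2)^{1/2}$.
- *Hoeffding's comparison* (1963, Theorem 4). The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.
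- *Sobolev embedding.* If all derivatives of a random field up to order $j+1$ are $O_*(a)$, uniformly over the points of an open set, then its $C^j$ norm on a compact subset is $O_*(a)$.

### 5.1 The Limit Map

Smoothness of limit maps for a fixed dynamical system goes back to Falconer (1983). We need bounds that are uniform in $\eta$, so we give a proof. Fix a compact neighborhood $K'$ of $K$ in $\Gamma$ on which $\eta_0|H|<2$.

**Lemma 5.1.** On a neighborhood of $K$ that does not depend on $\eta$, the map $\Phi$ is smooth, takes values in $K'$, and has each derivative bounded uniformly in $\eta$. Moreover,

$$\operatorname{dist}(G^jx,\Gamma)\le e^{-c\eta j}\operatorname{dist}(x,\Gamma),\qquad |G^jx-x|\lesssim\min(1,\eta j)\operatorname{dist}(x,\Gamma). \tag{5.1}$$

At points of $\Gamma$ we have $D\Phi=P$ and

$$D^2\Phi[Au,Av]-D^2\Phi[u,v]=\eta P\nabla^3L[u,v]. \tag{5.2}$$

*Proof.* In a tubular neighborhood, let $\pi(x)$ be the nearest point of $\Gamma$ and let $z(x)=x-\pi(x)$. Then $\nabla L=Nz$, where $N=\int_0^1\nabla^2L(\pi+sz)\,ds$. Since $P(\pi(x))z(x)=0$,

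$$z(G(x))=(I-\eta M(x))z(x),\qquad M(x)=\int_0^1Dz\big(x-s\eta\nabla L(x)\big)\,ds\;N(x)+\eta_0^{-1}P(\pi(x)).$$

On $\Gamma$ we have $M=H+P/\eta_0$. The eigenvalues of this matrix lie in a compact subset of $(0,2/\eta_0)$. Hence $|I-\eta M|\le1-c\eta$ near $K'$. The sequences $x_j=G^jx$ and $z_j=z(x_j)$ satisfy

$$x_{j+1}=x_j-\eta N(x_j)z_j,\qquad z_{j+1}=(I-\eta M(x_j))z_j.$$

For $x$ close to $K$, the orbit therefore stays in the tube, converges to a point of $K'$, and obeys (5.1).

We claim that $\alpha_j=|D^mx_j|$ is bounded and $\beta_j=|D^mz_j|$ decays exponentially in $\eta j$, for every order $m$. Assume this for lower orders. Differentiating the recursion gives

$$\alpha_{j+1}\le\alpha_j+C_1\eta\beta_j+C\eta e^{-c'\eta j}(1+\alpha_j),\qquad \beta_{j+1}\le(1-c\eta)\beta_j+C\eta e^{-c'\eta j}(1+\alpha_j).$$

At step $j$, the quantity $1+\alpha_j+(C_1/c)\beta_j$ grows by a factor of at most $1+C'\eta e^{-c'\eta j}$, so it stays bounded. The second inequality then gives the decay of $\beta_j$. It follows that the increments of $D^mx_j$ are summable, which proves smoothness with uniform bounds.

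Finally, $\Phi$ is the identity on $\Gamma$, so $D\Phi\,P=P$. Differentiating $\Phi\circ G=\Phi$ once gives $D\Phi\,H=0$, and hence $D\Phi=P$. Differentiating twice gives (5.2). ∎

Choose neighborhoods $U\Subset U'\Subset U_0$ of $K$ such that Lemma 5.1 holds around the closure of $U'$, and gradient descent started in $U$ stays in a compact subset of $U'$. Using a fixed cutoff, modify $\nabla L$, the $\xi_t$ and $\Phi$ outside $U'$ so that their derivative bounds hold globally. The identity $\sum_t\xi_t=0$ is preserved. On the events used below, the iterates stay in $U'$, so the modification does not affect them.

### 5.2 Sums Within an Epoch

By exchangeability, we may generate an epoch by drawing a list and then permuting it uniformly. Let $\mathcal F_t$ be generated by the unpermuted list and the first $t$ choices.

**Lemma 5.2.** Fix $j$. Let $\Lambda_t$ be $\mathcal F_{t-1}$-measurable linear maps from $C^j$ vector fields to a fixed Euclidean space, with norms that are $O_*(a)$ uniformly in $t$. For any $m$ consecutive steps $s+1,\dots,s+m$ of the epoch,

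$$\max_{i\le m}\Big|\sum_{t=s+1}^{s+i}\Lambda_t\xi_t\Big|=O_*(a\delta\sqrt m).$$

*Proof.* The conditional mean $\bar\xi_t=\mathbb E[\xi_t\mid\mathcal F_{t-1}]$ is the average of $\xi_t,\dots,\xi_n$. Given the list, it is the mean of $n-t+1$ draws without replacement from a population of mean zero.

Apply Hoeffding's comparison and Burkholder's inequality to each derivative at each point, and then use Sobolev embedding. This gives

$$|\bar\xi_t|_{C^j}=O_*\big(\delta/\sqrt{n-t+1}\big).$$

The sum of $(n-t+1)^{-1/2}$ over any $m$ steps is at most $2\sqrt m$. By Hölder's inequality, $\sum_t|\Lambda_t\bar\xi_t|=O_*(a\delta\sqrt m)$. The remaining terms $\Lambda_t(\xi_t-\bar\xi_t)$ are martingale differences of size $O_*(a\delta)$, and Burkholder's inequality finishes the proof. ∎

Now start an epoch at a deterministic point $x$ with $\operatorname{dist}(x,K)\le r_1$, where $r_1$ is a small constant. Put

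$$y=\Phi(x),\qquad \zeta=\operatorname{dist}(x,\Gamma),\qquad \omega=\varepsilon+\zeta,\qquad \tau=\min\{t:x_t\notin U\}.$$

When we apply Lemma 5.2 to a formula valid before $\tau$, we multiply its $t$-th term by the predictable factor $\mathbf 1\{t\le\tau\}$.

**Lemma 5.3 (A Priori Bounds).** We have $\mathbb P(\tau\le n)\le C_p\varepsilon^p$ for every $p\ge2$, and

$$\max_{t\le\tau\wedge n}|x_t-x|=O_*(\bar\kappa\zeta+\varepsilon). \tag{5.3}$$

On the event $\{\tau>n\}$,

$$\operatorname{dist}(x_n,\Gamma)\le e^{-c\kappa}\zeta+O_*(\bar\kappa\varepsilon),\qquad \Phi(x_n)-y=O_*\big(\varepsilon(\bar\kappa\zeta+\varepsilon)\big). \tag{5.4}$$

*Proof.* **Step 1. Distance to the manifold.** If $\kappa\le1$, treat the epoch as one window. Otherwise, divide it into windows whose lengths $m$ satisfy $1\le\eta m\le2+2\eta_0$. In a window starting at time $s$, the error $e_i=x_{s+i}-G^ix_s$ satisfies

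$$|e_i|\le C\eta\sum_{l<i}|e_l|+\Big|\eta\sum_{t=s+1}^{s+i}\xi_t(x_{t-1})\Big|. \tag{5.5}$$

By Lemma 5.2 and Gronwall's inequality, $\max_i|e_i|=O_*(\eta\delta\sqrt m)$. The squares of the scales $\eta\delta\sqrt m$ sum to $\varepsilon^2$. Summing $p$-th moments therefore shows that the maximum over all windows is $O_*(\varepsilon)$. Applying (5.1) in successive windows gives

$$\operatorname{dist}(x_t,\Gamma)\le e^{-c\eta t}\zeta+Z\quad\text{for all }t\le\tau\wedge n,\qquad Z=O_*(\varepsilon). \tag{5.6}$$

This proves the first part of (5.4) when $\kappa>1$.

When $\kappa\le1$, the bound on $e_i$ and (5.1) already give (5.3). In particular, $x_t-x=O_*(\kappa)$. Subtract $\eta\sum_t\xi_t(x)=0$ in the last term of (5.5), with $i=n$. Lemma 5.2 then gives $e_n=O_*(\kappa\varepsilon)$, which proves the first part of (5.4) in this case too.

**Step 2. Motion along the manifold.** For $t\le\tau$, Taylor expansion around $G(x_{t-1})$ gives

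$$\Phi(x_t)-\Phi(x_{t-1})=\eta W_t(x_{t-1})+O(\eta^2|\xi_t|_{C^0}^2), \tag{5.7}$$

with $W_t$ as in (3.1). Hence $\max_{t\le\tau\wedge n}|\Phi(x_t)-y|=O_*(\varepsilon)$. On $U$ we have $|x'-\Phi(x')|\lesssim\operatorname{dist}(x',\Gamma)$. Together with (5.6), this proves (5.3) before time $\tau$. The last step has length at most $C\operatorname{dist}(x_{\tau-1},\Gamma)+\eta\max_t|\xi_t|_{C^0}$, and the second term is $O_*(\varepsilon)$. This completes (5.3).

The same argument shows that $|x_\tau-x|\le C\zeta+O_*(\varepsilon)$ if $\tau\le n$. For small $r_1$, Markov's inequality gives the bound on $\mathbb P(\tau\le n)$.

Finally, sum (5.7), subtract $\eta\sum_tW_t(x)=0$, and apply Lemma 5.2 with (5.3). This gives the second part of (5.4). ∎

### 5.3 The Second-Order Term

In this subsection, a field written without an argument is evaluated at $y$. For $u\in\mathbb R^D$, let $\ell_0=u$ and $\ell_t=A\ell_{t-1}-\eta\xi_t$, and define

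$$Q(y,u)=\sum_{t=1}^n\Big(\eta\,DW_t\,\ell_{t-1}+\tfrac{\eta^2}2D^2\Phi[\xi_t,\xi_t]\Big). \tag{5.8}$$

Differentiating the definition of $W_t$ gives

$$DW_t\,v=-D^2\Phi[Av,\xi_t]-PD\xi_t\,v. \tag{5.9}$$

**Proposition 5.4 (One Epoch).** Take $u=x-y$. Then $Q(y,u)=O_*(\varepsilon\omega)$ and $\mathbb E\,Q(y,u)=\varepsilon^2b(y)$. On the event $\{\tau>n\}$,

$$x_n-y=\ell_n+O_*(\omega^2),\qquad \Phi(x_n)-y=Q(y,u)+O_*(\varepsilon\omega^2). \tag{5.10}$$

*Proof.* Lemma 5.2 gives $\ell_t=O_*(\omega)$. A second application gives the bound on $Q$.

**Step 1. Linearization.** Put $u_t=x_t-y$. By (5.3), $u_t=O_*(\omega)$ on $\{t<\tau\}$. We claim that on this event, uniformly in $t$,

$$u_t-\ell_t=O_*(\omega^2). \tag{5.11}$$

Subtracting the two recursions gives

$$u_t-\ell_t=\eta\sum_{s\le t}A^{t-s}\Big(O(|u_{s-1}|^2)-\xi_s(x_{s-1})+\xi_s(y)\Big).$$

Multiply by $I-P$. Since $|(I-P)A^j|\le e^{-c\eta j}$, the quadratic terms contribute $O_*(\omega^2)$. By Lemma 5.2, the others contribute $O_*(\varepsilon\omega)$.

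For the tangent component we use $\Phi$. Taylor expansion gives $Pu_t=\Phi(x_t)-y+O(|u_t|^2)$, and in particular $Pu_0=O(\zeta^2)$. By (5.7), Lemma 5.2 and $W_s(y)=-P\xi_s$,

$$\Phi(x_t)-y=-\eta P\sum_{s\le t}\xi_s+O_*(\varepsilon\omega)=P\ell_t-Pu_0+O_*(\varepsilon\omega).$$

This proves (5.11), and with it the first part of (5.10).

**Step 2. The remainder.** One further order of Taylor expansion in (5.7) gives

$$\Phi(x_t)-\Phi(x_{t-1})=\eta W_t(x_{t-1})+\tfrac{\eta^2}2D^2\Phi[\xi_t,\xi_t]+O\big(\eta^2|\xi_t|_{C^1}^2|u_{t-1}|+\eta^3|\xi_t|_{C^0}^3\big).$$

The errors sum to $O_*(\varepsilon^2\omega)$. The expression

$$W_t(x_{t-1})-W_t(y)-DW_t\,\ell_{t-1}$$

is a predictable linear functional of $\xi_t\in C^2$. Its norm is $O(|u_{t-1}|^2+|u_{t-1}-\ell_{t-1}|)=O_*(\omega^2)$. By Lemma 5.2, its sum over the epoch, multiplied by $\eta$, is $O_*(\varepsilon\omega^2)$. Since $\sum_tW_t(y)=0$, the second part of (5.10) follows.

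**Step 3. The mean.** Exchangeability and $\sum_t\xi_t=0$ imply $\mathbb E\,\xi_t=0$. They also imply, for any bilinear map $\mathcal B$ of two fields and $s\ne t$,

$$\mathbb E\,\mathcal B(\xi_t,\xi_s)=-\frac1{n-1}\,\mathbb E\,\mathcal B(\xi_1,\xi_1).$$

Insert $\ell_{t-1}=A^{t-1}u-\eta\sum_{s<t}A^{t-1-s}\xi_s$ into (5.8), and use $\sum_{s<t}A^{t-1-s}=n(n-1)\Psi$, where the sum is over all pairs. We obtain

$$\varepsilon^{-2}\,\mathbb E\,Q=\tfrac12D^2\Phi[\Sigma]+\delta^{-2}\,\mathbb E\,[DW_1\Psi\xi_1]. \tag{5.12}$$

The matrix $D\xi_1$ is symmetric, so $\delta^{-2}\mathbb E[D\xi_1\Psi\xi_1]=\frac12\nabla\Sigma[\Psi]$. By (5.9), the right side of (5.12) equals

$$\tfrac12D^2\Phi[\Sigma-A\Psi\Sigma-\Sigma\Psi A]-\tfrac12P\nabla\Sigma[\Psi].$$

The matrix inside $D^2\Phi$ vanishes on the tangent–tangent block, because $\psi(0)=1/2$. For every other pair of eigenvectors $v_i,v_j$ of $H$, identity (5.2) gives

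$$D^2\Phi[v_i,v_j]=-\frac{P\nabla^3L[v_i,v_j]}{\lambda_i+\lambda_j-\eta\lambda_i\lambda_j}.$$

Substitution yields (2.2). ∎

### 5.4 Completing the Proof

We first check that $b$ is bounded and Lipschitz on $K'$, uniformly in $n,\eta,\delta$. The nonzero eigenvalues of $H$ lie in a fixed interval on which $|1-\eta\lambda|\le1-c\eta$. On that interval, (2.1) gives

$$|\psi|\le\tfrac12,\qquad |\psi-\tfrac12|\lesssim\kappa,\qquad |\psi|\lesssim1/\kappa,\qquad |\psi'|\lesssim\min(\kappa,1/\kappa). \tag{5.13}$$

Thus $\psi$ is uniformly Lipschitz on the union of that interval and $\{0\}$. A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm. Hence $\Psi$ is Lipschitz in $y$, and by (5.12) so is $b$.

Put $\theta=\varepsilon^{-\gamma/10}$, $Y_k=\Phi(X_k)$, $\zeta_k=\operatorname{dist}(X_k,\Gamma)$ and $\omega_k=\varepsilon+\zeta_k$. Let $Q_k=Q(Y_k,X_k-Y_k)$, computed with the list used in the epoch that starts at $X_k$.

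Apply Lemma 5.3 and Proposition 5.4 conditionally on the past, and use Markov's inequality with large $p$. Outside an event of probability $\varepsilon^{q+1}$, every epoch $k\le T/\varepsilon^2$ that starts within $r_1$ of $K$ stays in $U$ and satisfies

$$\begin{aligned}
\zeta_{k+1}&\le e^{-c\kappa}\zeta_k+\theta\bar\kappa\varepsilon,\\
|Y_{k+1}-Y_k|&\le\theta\varepsilon(\bar\kappa\zeta_k+\varepsilon),\\
|Y_{k+1}-Y_k-Q_k|&\le\theta\varepsilon\omega_k^2 .
\end{aligned} \tag{5.14}$$

We work up to and including the first $k$ with $\operatorname{dist}(X_k,K)>r_1$. The first line of (5.14) gives

$$\zeta_k\le e^{-c\kappa k}\zeta_0+C\theta\varepsilon. \tag{5.15}$$

Let $k_0=\lceil(c\kappa)^{-1}\log\frac1\varepsilon\rceil$. Since $\varepsilon\le\kappa$, we have $\varepsilon^2k_0\lesssim\varepsilon\log\frac1\varepsilon$. By the second line of (5.14), both $Y_k$ and $y(k\varepsilon^2)$ stay within $C\theta^2\varepsilon\log\frac1\varepsilon$ of $Y_0$ for $k\le k_0$.

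For $k\ge k_0$ we have $\omega_k\le C'\theta\varepsilon$. Therefore

$$Y_{k+1}-Y_k=\varepsilon^2b(Y_k)+\big(Q_k-\varepsilon^2b(Y_k)\big)+O(\theta^3\varepsilon^3).$$

Multiply the middle term by the indicator of $\{\omega_k\le C'\theta\varepsilon,\ \operatorname{dist}(X_k,K)\le r_1\}$. This gives martingale differences of size $O_*(\theta\varepsilon^2)$. By Burkholder's and Markov's inequalities, all their partial sums are at most $\theta^2\varepsilon$, outside another event of probability $\varepsilon^{q+1}$. The discrete Gronwall inequality now gives

$$|Y_k-y(k\varepsilon^2)|\lesssim\theta^3\varepsilon .$$

Consequently $\operatorname{dist}(X_k,K)\le C\zeta_k+C\theta^3\varepsilon<r_1$ when $r$ and $\varepsilon$ are small. So the stopping never occurs, and (2.3) follows. ∎

## 6 Periodic Orbits: Proof of Theorem 2.4

Constants may now depend on $\kappa_0$. We keep the notation of Section 5.4.

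**Step 1. The drift.** By (5.2) and (5.9), the $t$-th summand of (5.8) equals

$$\tfrac12D^2\Phi[\ell_t,\ell_t]-\tfrac12D^2\Phi[\ell_{t-1},\ell_{t-1}]-\eta P\Big(D\xi_t\,\ell_{t-1}+\tfrac12\nabla^3L[\ell_{t-1},\ell_{t-1}]\Big).$$

Along the periodic solution $\ell^*$, the first two terms telescope to zero. Hence $Q(y,\ell_0^*)=\varepsilon^2b^{\rm so}(y)$. Since $Q$ is affine in $u$ and $\sum_tDW_t=0$,

$$Q(y,u)=\varepsilon^2b^{\rm so}(y)+E(y)\big(u-\ell_0^*(y)\big),\qquad E=\eta\sum_tDW_t\,(A^{t-1}-I). \tag{6.1}$$

Similarly, with $\dagger$ denoting the pseudoinverse,

$$\ell_0^*=-\eta\,(I-A^n)^\dagger\sum_t(A^{n-t}-I)\,\xi_t .$$

For $j\le n$, the matrices $(A^j-I)/\kappa$ and their derivatives in $y$ are bounded. On the normal space, the eigenvalues of $(I-A^n)/\kappa$ are at least $(1-e^{-c\kappa})/\kappa\gtrsim1$. Thus $\kappa(I-A^n)^\dagger$ and its derivatives are bounded as well.

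Apply Lemma 5.2 to $\ell_0^*$, $E$, $Q(\cdot,0)$ and their derivatives, and then use Sobolev embedding on $K'$. With (6.1) at $u=0$, this gives

$$|\ell_0^*|_{C^1}=O_*(\varepsilon),\qquad |E|_{C^1}=O_*(\kappa\varepsilon),\qquad |b^{\rm so}|_{C^1}=O_*(1). \tag{6.2}$$

By Markov's inequality, outside an event of probability $\frac12(\log\frac1\varepsilon)^{-q}$, the first two norms are at most $\theta\varepsilon$ and $\theta\kappa\varepsilon$, and both the supremum and the Lipschitz constant of $b^{\rm so}$ are at most $\frac\gamma{2T}\log\frac1\varepsilon$.

**Step 2. Uniformity in the starting point.** Take an $\varepsilon^{10}$-net of the $r_1$-neighborhood of $K$. Its size is polynomial in $1/\varepsilon$. Outside an event of probability $\varepsilon$, the epoch started from each net point stays in $U$ and satisfies (5.4) and (5.10), with each $O_*(a)$ bounded by $\theta a/2$.

Each map $x\mapsto x_t$ has Lipschitz constant at most $(1+C\eta)^n\lesssim1$. The maps $x\mapsto\ell_n$ and $x\mapsto Q(\Phi(x),x-\Phi(x))$ have Lipschitz constants at most $C(1+\eta\sum_t|\xi_t|_{C^2})^2=O_*(1)$. These are at most $1/\varepsilon$ outside an event of probability $\varepsilon$.

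All the error scales $a$ are at least $\varepsilon^3$. The estimates therefore extend from the net to every starting point, with bound $\theta a$, and the iterates stay in $U'$. In particular, (5.14), (5.15) and the bound for $k\le k_0$ hold as before.

**Step 3. Tracking the periodic orbit.** For $k\ge k_0$, put $v_k=X_k-Y_k-\ell_0^*(Y_k)$. The linear recursion started at $X_k-Y_k$ ends at $\ell_0^*(Y_k)+A^nv_k$. The first estimate in (5.10) and the bound $|Y_{k+1}-Y_k|\lesssim\theta^2\varepsilon^2$ give

$$v_{k+1}=A^nv_k+O(\theta^3\varepsilon^2).$$

Also $|Pv_k|=|P(X_k-Y_k)|\lesssim\omega_k^2$. Therefore $|v_{k+1}|\le e^{-c\kappa}|v_k|+C\theta^3\varepsilon^2$. Summing over at most $T/\varepsilon^2$ epochs gives $\kappa\sum_k|v_k|\lesssim\theta^3$.

By (5.14) and (6.1),

$$Y_{k+1}-Y_k=\varepsilon^2b^{\rm so}(Y_k)+E(Y_k)v_k+O(\theta^3\varepsilon^3).$$

The last two terms sum in absolute value to $O(\theta^4\varepsilon)$. Gronwall's inequality multiplies this by at most $\varepsilon^{-\gamma/2}$, and $\theta^4\varepsilon^{1-\gamma/2}=o(\varepsilon^{1-\gamma})$. We conclude as in Section 5.4. ∎

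## 7 Consequences: Proof of Corollaries 2.5 and 2.6

*Proof of Corollary 2.5.* For part 1, (5.13) gives $\Psi=\frac12I+O(\kappa)$. The nonzero denominators in $\Theta$ equal $\eta^{-1}\big(1-(1-\eta\lambda_i)(1-\eta\lambda_j)\big)\ge c$. Since $\eta\le\kappa$, we get $\Theta=O(\kappa)$.

For part 2, the chain rule gives

$$b_\infty=\tfrac12D^2\Phi[\Sigma]-\tfrac12\mathbb E[DV\,V].$$

On $\Gamma$ we have $W_1=\delta V$ and $P\xi_1=-\delta V$. By (5.13), $\Psi=\frac12P+O(1/\kappa)$. Substituting these into (5.12) proves the claim.

For part 3, the matrix $\Theta$ is diagonal in the eigenbasis of $H$. On an eigenvector with eigenvalue $\lambda>0$, the matrix $\sigma^2\Psi+\Theta$ has eigenvalue

$$\sigma^2\Big(\psi+\frac{1-2(1-\eta\lambda)\psi}{2-\eta\lambda}\Big)=2\sigma^2\varphi'(\lambda).$$

Let $v$ be a tangent vector. Then $\partial_v\Sigma=\sigma^2\partial_vH$, and differentiating $HP=0$ gives $P(\partial_vH)P=0$. So the kernel of $H$ contributes nothing, and

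$$v\cdot b=-\sigma^2\operatorname{tr}\big(\varphi'(H)\,\partial_vH\big)=-\sigma^2\,\partial_v\operatorname{tr}\varphi(H).\qquad∎$$

*Proof of Corollary 2.6.* Choose $T\ge1$ with $C_*e^{-c_*T}\le\frac12$. Apply Theorem 2.3, with horizon $T+1$ and failure probability $\varepsilon^{2q+1}$, to consecutive stretches of $\lceil T/\varepsilon^2\rceil$ epochs. A union bound covers all stretches up to epoch $\varepsilon^{-q}$.

Let $d_j$ be the distance from $\Phi(X_k)$ to $y_*$ at the start of stretch $j$. Then $d_{j+1}\le d_j/2+\varepsilon^{1-\gamma}\le r_*$. Since $\kappa/\varepsilon^2\ge1/\varepsilon$, the distance to $\Gamma$ at the end of each stretch is at most $2\varepsilon^{1-\gamma}$. The hypotheses of the theorem therefore persist.

After $O(\log\frac1\varepsilon)$ stretches we have $d_j\le3\varepsilon^{1-\gamma}$. The claim at intermediate epochs follows from (2.3). ∎

## References

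- P. Beneventano. On the trajectories of SGD without replacement. arXiv:2312.16143, 2023.
- G. Blanc, N. Gupta, G. Valiant and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.
- A. Damian, T. Ma and J. D. Lee. Label noise SGD provably prefers flat global minimizers. *NeurIPS*, 2021.
- B. Dherin. Implicit biases in multitask and continual learning from a backward error analysis perspective. arXiv preprint, 2023.
- K. J. Falconer. Differentiation of the limit mapping in a dynamical system. *J. London Math. Soc.*, 1983.
- X. Gu, K. Lyu, L. Huang and S. Arora. Why (and when) does Local SGD generalize better than SGD? *ICLR*, 2023.
- M. Gürbüzbalaban, A. Ozdaglar and P. Parrilo. Why random reshuffling beats stochastic gradient descent. *Math. Program.*, 2021.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.
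- G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*, 1991.
- Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.
- S. L. Smith, B. Dherin, D. G. T. Barrett and S. De. On the origin of implicit regularization in stochastic gradient descent. *ICLR*, 2021.
- H. J. Sussmann and W. Liu. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. *IEEE CDC*, 1991.
- K. Zhang, H. Wen, X. Li and K. Lyu. Fine-grained analysis of Adam's implicit bias near the minimizer manifold. arXiv:2612.00236, 2026.

## A Examples: Proof of Proposition 2.7

For $n\ge3$, let $c_1,\dots,c_n\in\mathbb R^2$ be the vertices of a regular $n$-gon of radius $\sqrt2$ centered at the origin, in uniformly random order. Then $\sum_tc_t=0$ and $\frac1n\sum_tc_tc_t^\top=I$.

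For parts 1 and 2, use one or two normal coordinates $v_i$ and the losses

$$f_t(u,v)=\sum_i\Big(\tfrac12\lambda_i(u)v_i^2+c_{t,i}\sqrt{s_i(u)}\,v_i\Big),\qquad \lambda_i,s_i>0 .$$

On $\Gamma=\{v=0\}$ we have $H=\operatorname{diag}(0,\lambda_i)$ and $\Sigma=\operatorname{diag}(0,s_i)$. As $n\to\infty$, the Riemann sum (2.1) converges to $g(\kappa\lambda)$, where

$$g(w)=\int_0^1(1-s)e^{-sw}\,ds=\frac{e^{-w}-1+w}{w^2}.$$

This function decreases strictly from $1/2$ to $0$. By (2.2), the drift converges locally uniformly to

$$-\frac12\sum_i\Big(g(\kappa\lambda_i)\,s_i'+\frac{1-2g(\kappa\lambda_i)}{2\lambda_i}\,s_i\lambda_i'\Big). \tag{A.1}$$

### A.1 A Minimizer Selected by the Epoch Length

Take one normal coordinate, with $\lambda(u)=u$ and $s(u)=1/u$ for $u>0$. Then (A.1) equals

$$\frac{4g(\kappa u)-1}{4u^2}.$$

Its unique zero is $w_*/\kappa$, where $g(w_*)=1/4$, and this zero attracts every solution. The penalty (1.2) gives the drift $-s'/4=1/(4u^2)$. For independent sampling we have $V=0$, and $b_\infty$ converges to $-1/(4u^2)$.

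### A.2 A Drift Without a Modified Loss

Take $\lambda_1=2+\cos u$, $s_1=2+\sin u$ and $\lambda_2=1$. Let $b_1$ be the term $i=1$ of (A.1), and put

$$h(\lambda)=\frac{1-2g(\kappa\lambda)}{2\lambda}-\kappa g'(\kappa\lambda)>0.$$

Integration by parts shows that the mean of $b_1$ over a period is

$$\bar b=-\frac1{4\pi}\int_0^{2\pi}h(\lambda_1)\,s_1\lambda_1'\,du=\frac1{4\pi}\int_0^{2\pi}h(\lambda_1)\sin^2u\,du>0.$$

Since $b_1-\bar b$ has mean zero, there is a positive periodic function $s_2$ with $\frac12g(\kappa)s_2'=b_1-\bar b$. For this choice, (A.1) is the constant $\bar b$. Thus $b\ge\bar b/2$ for large $n$.

### A.3 A Drift Created by the Order

Let $R_u$ be the rotation of the plane by the angle $u$, and let $J=R_{\pi/2}$. Take

$$f_t(u,v)=\tfrac12|R_u^\top v+c_t|^2,\qquad L=\tfrac12|v|^2+1.$$

On $\Gamma=\{v=0\}$, the matrices $\Sigma$ and $H$ are equal and constant, so $b=0$.

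The normal part of $\ell^*_t$ is $R_uw_t$, where $w_t$ is the periodic solution of $w_t=(1-\eta)w_{t-1}-\eta c_t$. Hence (2.4) gives

$$b^{\rm so}=-\frac1{n\eta}\sum_tw_{t-1}\cdot Jc_t,$$

which does not depend on $u$. Insert $w_t=(1-\eta)^tw_0-\eta\sum_{s\le t}(1-\eta)^{t-s}c_s$. Each power of $1-\eta$ is $1+O(\kappa)$, and $w_0=O_*(\varepsilon)$ by (6.2). Lemma 5.2 and $\sum_tc_t=0$ therefore give

$$b^{\rm so}=Z+O_*(\kappa),\qquad Z=\frac1n\sum_{s<t}c_s\cdot Jc_t=O_*(1).$$

Reversing the order changes the sign of $Z$, so its law is symmetric.

To compute its variance, label the vertices $p_1,\dots,p_n$ and put $a_{ij}=p_i\cdot Jp_j$. This matrix is antisymmetric, has zero row sums, and satisfies $\sum_{i,j}a_{ij}^2=2n^2$. Let $\chi_{ij}=1$ if $p_i$ is used before $p_j$, and $\chi_{ij}=-1$ otherwise. Then $nZ=\sum_{i<j}a_{ij}\chi_{ij}$.

The signs of disjoint pairs are independent, and $\mathbb E\,\chi_{ij}\chi_{il}=1/3$ for distinct $i,j,l$. Consequently

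$$n^2\,\mathbb EZ^2=\frac12\sum_{i,j}a_{ij}^2+\frac13\sum_i\sum_{j\ne l}a_{ij}a_{il}=\Big(\frac12-\frac13\Big)2n^2=\frac{n^2}3.$$

Since the fourth moment of $Z$ is bounded, the Paley–Zygmund inequality bounds $\mathbb P(Z\ge1/4)=\mathbb P(Z\le-1/4)$ from below, uniformly in $n$. For small $\kappa$, the same holds for $b^{\rm so}$ with threshold $1/8$. ∎
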